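\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\bd}{\mathbf d}
\newcommand{\ba}{\mathbf a}
\newcommand{\bn}{\mathbf n}
\newcommand{\bb}{\mathbf b}
\newcommand{\one}{\mathbf 1}
\newcommand{\Th}{\Theta}
\newcommand{\vt}{\vartheta}
\newcommand{\e}{\varepsilon}
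\newcommand{\ii}{\mathrm i}
\newcommand{\step}[1]{\medskip\noindent\textbf{Step #1}.}

\title{\bf Solvability of the Generalized Equilibrium Riccati Equation
Is Not a Borel Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
L\"u and Ma proved that a time-inconsistent forward-backward linear quadratic
problem has a linear closed-loop equilibrium strategy exactly when a
generalized Riccati equation is solvable for some value of a functional
parameter. We show that, when singular problems are allowed, no Borel
condition on the data can replace the search over this parameter. First, take
constant deterministic dynamics and positive semidefinite polynomial weights,
one of which depends affinely on $\lambda\in[0,1]$. In a fixed, sufficiently
large dimension, the sets of $\lambda$ for which an equilibrium exists are
exactly the analytic subsets of $[0,1]$. For rational data, existence is
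$\Sigma^1_1$-complete. Second, remove from the one-dimensional theorem of L\"u
and Ma only the sign condition on the terminal weight. With smooth data, the
set of equilibria can then be a copy of any closed subset of $L^2$, and
existence is again not Borel. In contrast, existence is an $F_\sigma$
condition if the weights do not depend on the initial time, or if they are
positive semidefinite and nondecreasing in it.
\end{abstract}

\noindent{\bf 2020 Mathematics Subject Classification}. 93E20, 49N10, 03E15, 03D35.

\bigskip

\noindent{\bf Key Words}. time-inconsistency, forward-backward linear quadratic
control, generalized equilibrium Riccati equation, analytic set.

\section{Introduction}

Fix a one-dimensional Brownian motion $W$ with its augmented filtration
$\{\mathcal F_t\}$, and write $\E_t=\E(\,\cdot\,|\mathcal F_t)$. Throughout,
$\N=\{1,2,\dots\}$, $|\cdot|$ is the Euclidean norm of a vector or a matrix,
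$|x|_S^2=x^\top Sx$, and $\|\cdot\|$ is the $L^2$ norm in time. The
Moore--Penrose inverse and the range of a matrix $K$ are $K^\dagger$ and
$\mathcal R(K)$.

Following L\"u and Ma \cite{LM}, we consider on $[t,T]$ the system
\begin{equation}\label{state}
\begin{cases}
dX=(AX+Bu)ds+(CX+Du)dW(s),\\
dY=-(\widehat AX+\widehat Bu+\widehat CY+\widehat DZ)ds+Z\,dW(s),\\
X(t)=x,\quad Y(T)=HX(T),
\end{cases}
\end{equation}
where $X$, $Y$ and $u$ take values in $\R^n$, $\R^m$ and $\R^k$, with the cost
\begin{equation}\label{cost}
\begin{aligned}
\mathcal J(t,x;u)=\frac12\E_t\Big[&\int_t^T\big(|X|^2_{Q(s,t)}+|u|^2_{R(s,t)}
+|Y|^2_{M(s,t)}+|Z|^2_{N(s,t)}\big)ds\\
&+|X(T)|^2_{G_1(t)}+|Y(t)|^2_{G_2(t)}\Big].
\end{aligned}
\end{equation}
This is Problem (TI-FBSLQ) of \cite{LM}. The coefficients and the symmetric
weights are deterministic, and we always take them of class $C^1$, so that the
Lipschitz assumption of \cite{LM} holds. For given $T,n,m,k$, these
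\emph{data} form a point $\bd$ of a separable Banach space $\cD$.

\begin{definition}[\cite{LM}]\label{def-eq}
A function $\Th\in L^2(0,T;\R^{k\times n})$ is a closed-loop equilibrium
strategy, or briefly an \emph{equilibrium}, if
\[
\liminf_{j\to\infty}\frac{\mathcal J(t,x;u^{\e_j})-\mathcal J(t,x;u^0)}{\e_j}\ge0
\quad\text{a.s.}
\]
for all $t\in[0,T)$, all square-integrable $\mathcal F_t$-measurable $x$ and
$v$, and all positive sequences $\e_j\to0$. Here $u^\e$ is the control produced
by the feedback law $u=\Th X+\chi_{[t,t+\e]}v$.
\end{definition}

Put $A_\Th=A+B\Th$, $C_\Th=C+D\Th$ and $\widehat A_\Th=\widehat A+\widehat B\Th$.
Each $\Th\in L^2$ determines continuous functions $P_2(s)$ and $P(s;t)$ through
the linear equations
\begin{equation}\label{lin}
\begin{cases}
P_2'+P_2A_\Th+\widehat A_\Th+\widehat CP_2+\widehat DP_2C_\Th=0,\\
\partial_sP+PA_\Th+A_\Th^\top P+C_\Th^\top\big(P+P_2^\top N(s,t)P_2\big)C_\Th\\
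\qquad{}+Q(s,t)+P_2^\top M(s,t)P_2+\Th^\top R(s,t)\Th=0,\\
P_2(T)=H,\quad P(T;t)=G_1(t).
\end{cases}
\end{equation}
In the notation of \cite{LM}, $P=P_1+P_3$. Define
\begin{align*}
K(s,t)&=R(s,t)+D^\top\big(P(s;t)+P_2^\top N(s,t)P_2\big)D,\qquad K(s)=K(s,s),\\
L(s)&=B^\top P(s;s)+D^\top\big(P(s;s)+P_2^\top N(s,s)P_2\big)C
+(\widehat B+P_2B+\widehat DP_2D)^\top G_2P_2,
\end{align*}
where functions of one variable are evaluated at $s$. We use one result of
\cite{LM}, namely its Theorem 2.1:\footnote{In the statement of that theorem in
the arXiv version, the terms containing $G_2$ and $N$ carry $\mathbf P_1$ in
place of $\mathbf P_2$. We use the form derived in its proof, which is also the
form in \cite[Theorem 1.1]{LM}.} \emph{$\Th\in L^2$ is an equilibrium if and
only if}
\begin{equation}\label{char}
K(t)\ge0\quad\text{and}\quad K(t)\Th(t)+L(t)=0\qquad\text{for a.e. }t\in[0,T].
\end{equation}

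The \emph{generalized equilibrium Riccati equation} with parameter
$\theta_0\in L^2$ consists of \eqref{lin} and
\begin{equation}\label{gere}
\Th=-K^\dagger L+(I-K^\dagger K)\theta_0,\qquad
K\ge0,\quad \mathcal R(L)\subseteq\mathcal R(K),\quad K^\dagger L\in L^2 .
\end{equation}
Call $\theta_0$ \emph{admissible} if this system has a solution. By
\cite[Theorem 1.1]{LM}, an equilibrium exists exactly when some $\theta_0$ is
admissible. In time-consistent LQ theory the parameter drops out of the Riccati
equation, so that it is enough to try $\theta_0=0$. An example in \cite{LM}
shows that admissibility now depends on $\theta_0$. L\"u and Ma ask for
conditions under which their equation is solvable, and they give a sufficient
one when $n=m=k=1$.

The example leaves open whether a suitable $\theta_0$ can be computed from the
data, or whether some other test avoids the parameter. We rule out both
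possibilities by determining exactly how complicated solvability can be.

Write $\sigma\prec\alpha$ if the finite sequence $\sigma$ is an initial segment
of the sequence $\alpha$. A set $E\subseteq[0,1]^\nu$ is \emph{analytic} if it
is the projection of a closed subset of $[0,1]^\nu\times\N^\N$. Equivalently,
\begin{equation}\label{analytic}
E=\big\{\lambda\in[0,1]^\nu:\ \exists\,\alpha\in\N^\N\ \ \forall i\in\N\quad
\lambda\notin O_i\ \text{ or }\ \sigma_i\not\prec\alpha\big\},
\end{equation}
where the $O_i\subset\R^\nu$ are open boxes with rational vertices, possibly
empty, and the $\sigma_i$ are finite sequences in $\N$. The set is
\emph{effectively analytic}, or $\Sigma^1_1$, if the list $(O_i,\sigma_i)$ can
be chosen computable. Every Borel set is analytic, and the converse is false;
see \cite{Ke,Mo}.

\begin{definition}\label{def-pencil}
A \emph{convex pencil} is a family of data $(\bd_\lambda)_{\lambda\in[0,1]^\nu}$
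with $T=1$ such that:
\begin{itemize}
\item the coefficients of \eqref{state} are constant integer matrices, and
$C$, $D$, $\widehat D$, $Q$, $N$, $G_1$ vanish;
\item only $G_2$ depends on $\lambda$, and
$G_2=G_2^0+\sum_{i=1}^\nu\lambda_iG_2^i$;
\item $R(s,t)$, $M(s,t)$, $G_2^0(t),\dots,G_2^\nu(t)$ are polynomials of degree
at most six, positive semidefinite for $0\le t\le s\le1$.
\end{itemize}
The pencil is \emph{integral} if these polynomials have integer coefficients.
Its \emph{solvability set} is the set of $\lambda$ for which $\bd_\lambda$ has
an equilibrium.
\end{definition}

In a convex pencil the cost is convex in the control for every initial pair.
The first theorem identifies all solvability sets.

\begin{theorem}\label{th1}
{\rm(i)} A subset of $[0,1]^\nu$ is the solvability set of an integral convex
pencil if and only if it is effectively analytic.

{\rm(ii)} A set $E\subseteq[0,1]$ is the solvability set of a convex pencil if
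and only if it is analytic. The dimensions, and all data other than $G_2^0$, can
be chosen independently of $E$.

The pencils realizing these sets can be chosen so that $R(t,t)=0$ and all their
equilibria satisfy one $L^\infty$ bound, independent of $\lambda$.
\end{theorem}

For instance, there is an integral pencil which has an equilibrium exactly when
$\lambda$ is irrational. The uniform bound shows that this behavior is not
caused by large feedback gains. In the next statement, a \emph{rational step
function} is one with rational break points and values.

\begin{corollary}\label{cor}
{\rm(i)} Some integral convex pencil with $\nu=1$ has a non-Borel solvability
set. For this pencil, no countable family of Borel maps $[0,1]\to L^2$ supplies
an admissible $\theta_0$ at every $\lambda$ where one exists.

{\rm(ii)} For some integral convex pencil with $\nu=1$, the set of rational
$\lambda$ with an equilibrium is $\Sigma^1_1$-complete, and hence lies outside
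the arithmetical hierarchy. For some rational $\lambda$ in this set, no
computable sequence of rational step functions converges in $L^2$ to an
equilibrium.
\end{corollary}

\begin{remark}
Borel conditions are closed under negation and countable quantification, and
Borel functions are closed under pointwise limits. Pseudoinverses, ranks and
integrals are Borel operations. Corollary \ref{cor}(i) thus excludes every
necessary and sufficient criterion assembled from countably many such
operations. An example would be a test on the boundedness or convergence of the
solutions obtained by replacing $R$ with $R+I/j$, $j\in\N$.
\end{remark}

We turn to $n=m=k=1$. By \cite[Theorem 1.2]{LM}, there is exactly one
equilibrium if
\begin{equation}\label{LMass}
R(t,t),\ N(t,t),\ D(t)^2\ge\delta>0,\qquad Q,\ M,\ G_1\ge0
\end{equation}
(the proof there also uses $R,N\ge0$ off the diagonal). The second theorem keeps
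all of these hypotheses except $G_1\ge0$.

\begin{theorem}\label{th2}
Let $n=m=k=1$, $T=2$, $M=0$, $G_2=1$, and let the state equation be
\begin{equation}\label{scalar}
dX=-u\,ds+(2X+u)dW(s),\qquad dY=-u\,ds+Z\,dW(s),\qquad Y(2)=X(2).
\end{equation}
There are $Q,R,N\in C^\infty([0,2]^2)$, each at least $1/2$, with the following
properties. Here $\cE(G)$ denotes the set of equilibria when $G_1=G$.

{\rm(i)} For every closed set $F\subseteq L^2(1,2)$ there is
$G\in C^\infty([0,2])$ such that
\[
\cE(G)=\big\{\Th\in L^2(0,2):\ \Th=-1\text{ a.e. on }(0,1),\ \ \Th|_{(1,2)}\in F\big\}.
\]
For this $G$, a parameter $\theta_0$ is admissible if and only if
$\theta_0|_{(1,2)}\in F$.

{\rm(ii)} The set $\{G:\cE(G)\ne\emptyset\}$ is a complete analytic subset of
$C^\infty([0,2])$, and in particular is not Borel. The set of $G$ with exactly
one equilibrium is not Borel either.
\end{theorem}

\begin{remark}
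The set of equilibria is always closed in $L^2$, by Lemma \ref{lem-lip}. Every
Polish space is homeomorphic to a closed subset of $L^2(1,2)$
(\cite[Theorem 4.17]{Ke} and \cite{An}). Up to homeomorphism, the equilibrium
sets of scalar problems are therefore exactly the Polish spaces.
\end{remark}

The third theorem gives three classes in which the search over $\theta_0$ can be
replaced by a Borel test. Measure the failure of \eqref{char} by
\begin{equation}\label{defect}
\Delta(\bd,\Th)=\|K\Th+L\|+\min\{\e\ge0:\ K(t)+\e I\ge0\ \text{ for all }t\in[0,T]\}.
\end{equation}

\begin{theorem}\label{th3}
Let $\cD_0\subset\cD$ consist of the data for which the weights $Q,R,M,N,G_1$
satisfy one of the following conditions on $0\le t\le s\le T$, with $G_2$
arbitrary:
\begin{itemize}
\item[\rm(a)] they do not depend on $t$;
\item[\rm(b)] they are positive semidefinite and nondecreasing in $t$;
\item[\rm(c)] they are positive semidefinite, and $R(t,t)>0$ for all $t\in[0,T]$.
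\end{itemize}
For $\bd\in\cD_0$ the set of equilibria is weakly sequentially closed in $L^2$.
It is nonempty if and only if
\begin{equation}\label{crit}
\inf_{\|\Th\|\le\Lambda}\Delta(\bd,\Th)=0\qquad\text{for some }\Lambda\in\N.
\end{equation}
The data with an equilibrium form an $F_\sigma$ subset of $\cD_0$.
\end{theorem}

Hence the singular control weight and the non-monotone time-preferences used for
Theorem \ref{th1} cannot be avoided. In particular, the time-inconsistency
caused by the forward-backward structure alone does not produce non-Borel
solvability sets.

\begin{remark}
All three theorems concern linear strategies and the first-order notion of
equilibrium in Definition \ref{def-eq}. In our examples $K$ vanishes on an
interval; note that $\theta_0$ enters \eqref{gere} only where $K$ is singular.
We make no claim about generic data. The dimensions in Theorem \ref{th1} come
from a Diophantine representation, and we have not computed them.
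\end{remark}

For time-consistent indefinite LQ problems, the generalized Riccati equation is
studied in \cite{AMZ,SY}. There the closed-loop optimal gains, if any, form an
affine space. For time-inconsistent forward problems, Yong \cite{Y} solved the
equilibrium Riccati equation under positivity and monotonicity conditions, and
Ma and Wang \cite{MW} gave a direct proof. L\"u and Ma \cite{LM0} allowed certain
singular control weights. Wang, Yong and Zhou \cite{WYZ} identified the
time-inconsistency of forward-backward control. The closest work after \cite{LM}
is that of L\"u, Ma and Wang \cite{LMW}. They prove unique solvability in every
dimension when all weights are positive semidefinite and nondecreasing in $t$,
and $R,G_2\ge\delta I$. These existence theorems give sufficient conditions. We
know of no earlier lower bound on the descriptive complexity of a necessary and
sufficient one.

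Several ingredients of our proofs come from logic. Ja\'skowski \cite{J} proved
that solvability of systems of algebraic differential equations on $[0,1]$ is
undecidable. Adler \cite{Ad} derived this from work on Hilbert's tenth problem;
see also Denef and Lipshitz \cite{DL}. Detecting an integer by an oscillator is
an idea from that line of work. Fitting infinitely many steps of a computation
into finite time is familiar from hybrid systems \cite{AM}. That an infinite
sequence of unbounded choices leads to $\Sigma^1_1$-completeness goes back to
Kleene and is developed by Harel \cite{H}. Andretta and Marcone \cite{AnM}
studied the descriptive complexity of uniqueness and globality for Cauchy
problems with continuous right-hand side.

The proofs rest on the following three constructions.
\begin{enumerate}
\item We realize a class of systems of quadratic differential equations exactly
as the equilibrium conditions of LQ problems with positive semidefinite weights
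(Proposition \ref{prop}). The kernel of $G_2(t)$ moves with the initial time
$t$, and this forces the feedback matrix to have a prescribed form.
\item We build a bounded polynomial differential system which must choose one
nonzero integer after another. It can oscillate at any integer frequency. A
constraint on the speed excludes the limit of infinite frequency, as in the
classical chattering examples of control theory.
\item In one dimension, we make the players at late times indifferent. Each of
countably many early players excludes a prescribed open set of continuation
strategies through the condition $K\ge0$.
\end{enumerate}

Section \ref{sec1} contains the proofs of Theorem \ref{th1} and Corollary
\ref{cor}. Theorems \ref{th2} and \ref{th3} are proved in Sections \ref{sec2}
and \ref{sec3}.

\section{Proof of Theorem \ref{th1}}\label{sec1}

By \eqref{char}, $\Th$ is an equilibrium exactly when $\Delta(\bd,\Th)=0$. We
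begin by recording the continuity of $\Delta$.

\begin{lemma}\label{lem-lip}
On each bounded subset of $\cD\times L^2$, the functions $P_2$ and $P$ are
uniformly bounded, $P(s;t)$ is uniformly Lipschitz in $t$, and $\Delta$ is
Lipschitz in $(\bd,\Th)$.
\end{lemma}

\begin{proof}
On such a set, the coefficients of the linear equation for $P_2$ are bounded
Lipschitz functions of $(\bd,\Th)$ with values in $L^1(0,T)$. By Gronwall's
inequality, $P_2$ is a bounded Lipschitz function of $(\bd,\Th)$ in the uniform
norm. Since $\Th$ enters the equation for $P(\cdot;t)$ with degree at most two,
the same argument applies to $P(\cdot;t)$ as a function of $(\bd,\Th,t)$. So $K$
and $L$ are bounded and Lipschitz in the uniform norm, and the claim about
$\Delta$ follows.
\end{proof}

Next we encode a system of equations in a control problem. Let
$S_1,\dots,S_r$ be positive definite and $U_1,\dots,U_r$ positive semidefinite
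$d\times d$ matrices. Let $c_1,\dots,c_r$ be polynomials that are nonnegative on
$[0,1]$. The system, with unknown $\vt\in L^2(0,1;\R^d)$, is
\begin{equation}\label{quad}
|\vt(s)|^2_{S_l}+|\eta(s)|^2_{U_l}=c_l(s)\quad\text{a.e.},\quad 1\le l\le r,
\qquad\text{where }\ \eta(s)=\int_s^1\vt(\tau)\,d\tau .
\end{equation}

Let $e_0,\dots,e_r$ be the standard basis of $\R^{r+1}$, and put
\[
\bn_l(t)=e_l-te_{l-1}\quad(1\le l\le r),\qquad \bb(t)=(1,t,\dots,t^r)^\top .
\]
For each $t$ the vectors $\bn_l(t)$ are linearly independent, and their
orthogonal complement is spanned by $\bb(t)$. Take $T=1$ and $X\in\R^{r+1}$. Let
$u=(u^*,u^0,\dots,u^r)$ and $Y=(Y^*,Y^0,\dots,Y^r)$ take values in
$\R^{r+1}\times(\R^d)^{r+1}$. With respect to this splitting, set
\begin{equation}\label{dyn}
B=\begin{pmatrix}I&0\end{pmatrix},\qquad
\widehat B=\begin{pmatrix}-2I&0\\0&I\end{pmatrix},\qquad
H=\begin{pmatrix}I\\0\end{pmatrix}.
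\end{equation}
Define the weights by
\begin{equation}\label{weights}
\begin{gathered}
|u|^2_{R(s,t)}=(s-t)\Big(|u^*|^2+\sum_{l=1}^r|u^l-tu^{l-1}|^2_{S_l}\Big),\qquad
|Y|^2_{M(s,t)}=(s-t)\sum_{l=1}^r|Y^l-tY^{l-1}|^2_{U_l},\\
G_2(t)=\begin{pmatrix}\Gamma(t)&0\\0&0\end{pmatrix},\qquad
\Gamma(t)=\sum_{l=1}^r\bn_l(t)\bn_l(t)^\top\int_t^1(s-t)c_l(s)\,ds .
\end{gathered}
\end{equation}
They are positive semidefinite for $0\le t\le s\le1$. All other coefficients and
weights are zero. Split a strategy $\Th$ into row blocks
$\Th^*,\Th^0,\dots,\Th^r$ in the same way as $u$.

\begin{proposition}\label{prop}
A strategy $\Th\in L^2$ is an equilibrium for \eqref{dyn}--\eqref{weights} if
and only if
\begin{equation}\label{form}
\Th^*=0,\qquad \Th^l=\vt\,e_l^\top\quad(0\le l\le r)
\end{equation}
for some solution $\vt$ of \eqref{quad}.
\end{proposition}

\begin{proof}
Let $\partial_s\Phi(s,t)=\Th^*(s)\Phi(s,t)$ and $\Phi(t,t)=I$. Denote the row
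blocks of $P_2$ by $\Pi^*,\Pi^0,\dots,\Pi^r$. The first equation in \eqref{lin}
reads
\[
(\Pi^*)'+(\Pi^*-2I)\Th^*=0,\quad \Pi^*(1)=I,\qquad
(\Pi^l)'+\Pi^l\Th^*+\Th^l=0,\quad\Pi^l(1)=0 .
\]
In particular $\Pi^*(t)=2I-\Phi(1,t)$. The second equation gives
\begin{equation}\label{Pdiag}
P(t;t)=\int_t^1\Phi(s,t)^\top\big(\Th^\top R(s,t)\Th+P_2^\top M(s,t)P_2\big)\Phi(s,t)\,ds .
\end{equation}
We have $K(t)=R(t,t)=0$, and the row blocks of $L$ belonging to $u^0,\dots,u^r$
vanish identically. By continuity, \eqref{char} is therefore equivalent to
\begin{equation}\label{balance}
P(t;t)=\Phi(1,t)^\top\Gamma(t)\Pi^*(t)\qquad\text{for all }t\in[0,1].
\end{equation}

Suppose that \eqref{balance} holds, and fix $t\in(0,1)$. The $r$ linear
equations $\bn_l(t)^\top\Pi^*(t)x=0$ have a solution $x\ne0$ in $\R^{r+1}$. Then
$\Gamma(t)\Pi^*(t)x=0$, and so $x^\top P(t;t)x=0$. Since $M\ge0$ and $S_l>0$,
formula \eqref{Pdiag} yields
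\[
\Th^*(s)\Phi(s,t)x=0,\qquad
\big(\Th^l(s)-t\Th^{l-1}(s)\big)\Phi(s,t)x=0\qquad\text{for a.e. }s\in(t,1).
\]
The first identity gives $\Phi(s,t)x=x$ on $[t,1]$, and hence $\Pi^*(t)x=x$. So
$x$ is orthogonal to every $\bn_l(t)$, which means that it is a nonzero multiple
of $\bb(t)$. Therefore
\begin{equation}\label{probe}
\Th^*(s)\bb(t)=0,\qquad \Th^l(s)\bb(t)=t^l\,\Th^0(s)\bb(t)\quad(1\le l\le r)
\end{equation}
for a.e.\ $s\in(t,1)$.

For $s$ outside one null set, \eqref{probe} holds for all rational $t\in(0,s)$.
It is then an identity between polynomials in $t$. The first part gives
$\Th^*(s)=0$. In the second part with $l=r$, the left side has degree at most
$r$, so $\Th^0(s)\bb(t)$ does not depend on $t$. Call this vector $\vt(s)$. Then
$\Th^l(s)\bb(t)=t^l\vt(s)$ for all $t$, which is \eqref{form}, with $\vt\in L^2$.

Now let $\Th$ have the form \eqref{form} with any $\vt\in L^2$. Then
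$\Phi=\Pi^*=I$ and $\Pi^l=\eta\,e_l^\top$. Condition \eqref{balance} becomes
\[
\sum_{l=1}^r\bn_l(t)\bn_l(t)^\top
\int_t^1(s-t)\big(|\vt|^2_{S_l}+|\eta|^2_{U_l}-c_l\big)ds=0\qquad\text{for all }t\in[0,1].
\]
As the $\bn_l(t)$ are independent, this holds exactly when each of the integrals
vanishes for all $t$. Differentiating twice in $t$ shows that this is equivalent
to \eqref{quad}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Step 1 proves necessity. Steps 2--5 convert an effectively analytic set into a
system of the form \eqref{quad}, and Step 6 completes the argument.

\step1 Here we show that solvability sets are analytic, and effectively so for
integral pencils.

By Lemma \ref{lem-lip}, $\bd_\lambda$ has an equilibrium if and only if there
are rational step functions $\Th_1,\Th_2,\dots$ with
\begin{equation}\label{cauchy}
\|\Th_{j+1}-\Th_j\|\le2^{-j},\qquad\Delta(\bd_\lambda,\Th_j)\le2^{-j}\qquad(j\in\N).
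\end{equation}
Number the rational step functions effectively, so that such sequences become
points $\alpha\in\N^\N$. Then \eqref{cauchy} defines a closed set of pairs
$(\lambda,\alpha)$, and the solvability set is its projection.

For an integral pencil and a rational step function $\Th$, the equations
\eqref{lin} can be solved one after the other by Picard iteration. The iterates
are piecewise polynomial with rational coefficients, and the error bounds are
explicit. The parameter $\lambda$ enters only $L$, and does so affinely. Thus
$\Delta(\bd_\lambda,\Th)$ is a computable real function of $\lambda$ and the
index of $\Th$. The set where one of the inequalities \eqref{cauchy} fails is
then the union of a computable list of sets
$O_i\times\{\alpha:\sigma_i\prec\alpha\}$, as \eqref{analytic} requires.

\step2 From now on, $E$ is given by \eqref{analytic} with a computable list.
Write $\Z_*=\Z\setminus\{0\}$. We find $q\in\N$ and an integer polynomial $h$
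such that $\lambda\in[0,1]^\nu$ lies in $E$ if and only if there are
$\ba^0,\ba^1,\ldots\in\Z_*^q$ with
\begin{equation}\label{chain}
\ba^0=(1,\dots,1),\qquad h(\ba^{j-1},\ba^j,\lambda)\ge0\quad\text{for all }j\in\N .
\end{equation}

Code finite sequences by elements of $\N$, bijectively and computably, giving
the empty sequence the code $1$. For $\ell\in\N$ and $c\in\Z^\nu$, let
\[
\mathcal B(\ell,c)=\prod_{i=1}^\nu\Big[\frac{c_i-\nu}\ell,\frac{c_i+\nu}\ell\Big].
\]
Call $(b,b',\ell,c)\in\Z^{3+\nu}$ \emph{good} if the following two conditions hold.
\begin{itemize}
\item The integers $b,b'$ code sequences $\sigma,\sigma'$, where $\sigma'$ has
length $\ell$ and extends $\sigma$ by one term.
\item No $i\le\ell$ satisfies both $\sigma_i\prec\sigma'$ and
$\mathcal B(\ell,c)\subset O_i$.
\end{itemize}
Goodness is decidable. The Davis--Putnam--Robinson--Matiyasevich theorem
\cite{Ma} states that every computably enumerable set of integer vectors is a
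coordinate projection of the set of integer zeros of an integer polynomial. So
there is an integer polynomial $p$ such that $(b,b',\ell,c)$ is good exactly
when $p(b,b',\ell,c,y)=0$ for some integer vector $y$. After replacing each
entry of $y$ by a difference of two new variables, we may require all entries of
$y$ to be nonzero. For $\ba=(b,\ell,c,y)$ and $\ba'=(b',\ell',c',y')$, put
\[
h(\ba,\ba',\lambda)=\nu-|\ell'\lambda-c'|^2-(\nu+1)\,p(b,b',\ell',c',y')^2 .
\]
For integer $\ba,\ba'$, we have $h\ge0$ if and only if $p=0$ and
$|\ell'\lambda-c'|^2\le\nu$. In that case $\lambda\in\mathcal B(\ell',c')$.

Let $\lambda\in E$, with $\alpha$ as in \eqref{analytic}. For $j\ge1$, let $b^j$
code the first $j$ terms of $\alpha$, and take $\ell^j=j$ and
$c^j_i=\lfloor j\lambda_i\rfloor+1$. Then $|j\lambda-c^j|^2\le\nu$. Since
$\lambda\in\mathcal B(j,c^j)$, the tuple $(b^{j-1},b^j,j,c^j)$ is good. A
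suitable choice of $y^j$ gives \eqref{chain}.

Conversely, assume \eqref{chain}. Then $\ell^j=j$ for $j\ge1$, and the $b^j$
code the initial segments of some $\alpha\in\N^\N$. The cubes
$\mathcal B(j,c^j)$ contain $\lambda$, and their diameters tend to zero. If
$\lambda\in O_i$ and $\sigma_i\prec\alpha$ for some $i$, goodness would fail for
large $j$. Hence $\lambda\in E$.

\step3 We now express \eqref{chain} by finitely many polynomial differential
equations on the half-line $\tau\ge0$. A dot means $d/d\tau$, and the equations
are required almost everywhere.

Let $\kappa\in\{0,1\}$ and $1\le l\le q$. The unknowns
$\phi_\kappa,\varrho_{\kappa l},z_{\kappa l}$ are locally Lipschitz. The unknowns
$\omega_{\kappa l},\psi_{\kappa l},\gamma_\kappa,\beta_\kappa$ are measurable and
locally bounded. The functions $z_{\kappa l}$ and $\omega_{\kappa l}$ are
complex, and the rest are real. The initial values are
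\[
\phi_0(0)=\varrho_{0l}(0)=1,\quad z_{0l}(0)=-\ii,\qquad
\phi_1(0)=\varrho_{1l}(0)=z_{1l}(0)=0 .
\]
The first two equations are
\begin{equation}\label{clock}
\dot\phi_0=-\phi_1,\qquad\dot\phi_1=\phi_0,
\end{equation}
so that $\phi_0=\cos\tau$ and $\phi_1=\sin\tau$. For each pair $(\kappa,l)$, we
drop the indices from $\phi_\kappa,\varrho_{\kappa l},z_{\kappa l},
\omega_{\kappa l},\psi_{\kappa l}$ and require
\begin{equation}\label{register}
\phi\dot\varrho=\dot\phi\varrho,\qquad z=\varrho\omega,\qquad|\omega|^2=1,\qquad
\dot z=(\dot\varrho+2\ii\phi)\omega,\qquad
\operatorname{Im}z=(\phi_0^2-\phi_1^2)\psi .
\end{equation}
Finally, put $\mathbf x_\kappa=(\phi_\kappa/\varrho_{\kappa l})_{l=1}^q$ and
\[
h_\kappa=\Big(\prod_{l=1}^q\varrho_{0l}\varrho_{1l}\Big)^{2\deg h}
h(\mathbf x_\kappa,\mathbf x_{1-\kappa},\lambda).
\]
After cancellation, $h_\kappa$ is an integer polynomial in $\lambda$ and the
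variables $\phi,\varrho$. We require
\begin{equation}\label{gate}
\gamma_0^2-\gamma_1^2=\phi_0\phi_1,\qquad
\gamma_\kappa^2h_\kappa=\beta_\kappa^2\quad(\kappa=0,1).
\end{equation}

\emph{Claim. If \eqref{clock}--\eqref{gate} has a solution, then $\lambda\in E$.
If $\lambda\in E$, there is a solution in which all unknowns, and the
derivatives of the Lipschitz ones, are bounded by a constant depending only on
$h$.}

For $j\ge0$, let $I_j=\big((j-1)\frac\pi2,(j+1)\frac\pi2\big)\cap[0,\infty)$. The
intervals $I_j$ with $j\equiv\kappa\pmod2$ are the components of
$\{\phi_\kappa\ne0\}$.

Take a solution. Fix $j$, $l$ and $\kappa\equiv j\pmod 2$. By the first equation
of \eqref{register}, $\varrho/\phi$ is constant on $I_j$. If the constant were
zero, $\varrho$ and $z$ would vanish on $I_j$. The fourth equation would then
give $\phi\omega=0$, contradicting $|\omega|=1$. So $\varrho=\phi/a$ on $I_j$ for
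a real number $a=a^j_l\ne0$. The initial values give $a_l^0=1$.

Let $j\ge1$. On $I_j$ we may identify $\omega$ with the locally Lipschitz
function $z/\varrho$, and the fourth equation becomes $\dot\omega=2\ii a\omega$.
We have $\phi_0^2-\phi_1^2=\cos2\tau$, the function $\psi$ is locally bounded,
and $z$ is continuous. The fifth equation therefore makes $\omega$ real at the
two points $j\frac\pi2\pm\frac\pi4$ of $I_j$. Thus $e^{\ii\pi a}=\pm1$, and
$a\in\Z_*$. Put $\ba^j=(a^j_l)_{l=1}^q$.

On $I_{j-1}\cap I_j$, take $\kappa\equiv j-1\pmod2$. There
$\mathbf x_\kappa=\ba^{j-1}$ and $\mathbf x_{1-\kappa}=\ba^j$. The product
$\phi_0\phi_1$ has sign $(-1)^\kappa$, so $\gamma_\kappa\ne0$. Now \eqref{gate}
gives $h_\kappa\ge0$. Since no $\varrho$ vanishes on this interval,
\eqref{chain} follows, and $\lambda\in E$.

For the converse, take a sequence satisfying \eqref{chain}. On $I_j$, with
$\kappa\equiv j\pmod2$, define
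\[
\varrho_{\kappa l}=\phi_\kappa/a^j_l,\qquad
\omega_{\kappa l}=\exp\big(2\ii a_l^j(\tau-\pi/4)\big),\qquad
z_{\kappa l}=\varrho_{\kappa l}\,\omega_{\kappa l}.
\]
Extend $\varrho$ and $z$ by zero at the zeros of $\phi_\kappa$. They are
continuous and piecewise smooth, and they have the required initial values. The
first four equations of \eqref{register} hold, and
$|\varrho|,|\dot\varrho|,|z|\le1$ and $|\dot z|\le3$.

Let $\mathcal Z$ be the set of zeros of $\cos2\tau$ in $[0,\infty)$. Since
$\operatorname{Im}z=0$ on $\mathcal Z$,
\[
|\operatorname{Im}z(\tau)|\le3\operatorname{dist}(\tau,\mathcal Z)\le3|\cos2\tau| .
\]
So the fifth equation holds with $|\psi|\le3$. Take $\gamma_0^2$ and
$\gamma_1^2$ to be the positive and negative parts of $\phi_0\phi_1$. By
\eqref{chain}, $\gamma_\kappa^2h_\kappa\ge0$, and we let $\beta_\kappa$ be its
square root. This is bounded in terms of $h$, because all arguments of
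$h_\kappa$ lie in $[-1,1]$. The claim is proved.

\step4 Next we move the system to the interval $(0,1]$.

Separate real and imaginary parts. Collect the Lipschitz unknowns in a vector
$\xi$ and the others in a vector $\zeta$. The system of Step 3 reads
\[
f_i(\xi,\dot\xi,\zeta,\lambda)=0,\qquad\xi(0)=\xi^0,
\]
with finitely many integer polynomials $f_i$ and an integer vector $\xi^0$. For
$s=e^{-\tau}$, put
\[
y(s)=s\big(\xi(\tau)-\xi^0\big),\qquad g(s)=\dot\xi(\tau)-\xi(\tau)+\xi^0,\qquad
w(s)=\zeta(\tau).
\]
Then $y'=-g$ and $y(1)=0$. The substitution is inverted by $\xi=\xi^0+y/s$ and
$\dot\xi=g+y/s$. Introduce the integer polynomials
\[
F_i(s,\lambda,y,g,w)=s^{\deg f_i}f_i(\xi^0+y/s,\,g+y/s,\,w,\,\lambda)
\]
and the system
\begin{equation}\label{compact}
F_i\big(s,\lambda,y(s),g(s),w(s)\big)=0\quad\text{a.e. on }(0,1)\ \text{ for all }i,
\qquad y(s)=\int_s^1g(\tau)\,d\tau .
\end{equation}
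A solution with $g,w\in L^\infty$ gives a locally Lipschitz $\xi$ and a locally
bounded $\zeta$. By the claim, it can exist only if $\lambda\in E$. The claim
also provides $\Lambda\in\N$ such that, for every $\lambda\in E$, there is a
solution with all entries of $y,g,w$ bounded by $\Lambda$.

\step5 Here we bring \eqref{compact} into the form \eqref{quad}.

Let $d_0=\max_i\deg F_i$. Let $\cM$ be the set of monomials of degree at most
$d_0$ in the variables $(s,\lambda,y,g,w)$, and let $\one\in\cM$ be the constant
monomial. Write $F_i=\sum_{\mu\in\cM}F_{i\mu}\,\mu$. The new unknown $\vt$ has
one component $\vt_\mu$ for each $\mu\in\cM$, and one further component
$\vt_\circ$. With $\eta(s)=\int_s^1\vt$ and $\Lambda_1=2|\cM|\Lambda^{2d_0}$,
consider
\begin{gather}
\vt_\one^2=1,\qquad\eta_\one^2=(1-s)^2,\label{n1}\\
\vt_\one\vt_s=s,\qquad\vt_\one\vt_{\lambda_i}=\lambda_i,\qquad
(\vt_\one-\vt_s)\vt_{y_i}-\eta_\one\eta_{g_i}=0,\label{n2}\\
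\vt_\one\vt_{\mu\mu'}-\vt_\mu\vt_{\mu'}=0\quad(\mu\mu'\in\cM),\qquad
\vt_\one\sum_{\mu\in\cM}F_{i\mu}\vt_\mu=0,\label{n3}\\
\vt_\circ^2+\sum_{\mu\in\cM}\big(\vt_\mu^2+\eta_\mu^2\big)=\Lambda_1,\label{n4}
\end{gather}
where $i$ runs over all relevant indices in each equation.

Suppose that $\lambda\in E$, and take the bounded solution of \eqref{compact}
from Step 4. The functions $\vt_\mu=\mu(s,\lambda,y,g,w)$ satisfy
\eqref{n1}--\eqref{n3}. As $|\vt_\mu|,|\eta_\mu|\le\Lambda^{d_0}$, equation
\eqref{n4} can be solved for $\vt_\circ$.

Conversely, let $\vt\in L^2$ solve \eqref{n1}--\eqref{n4}. Then
$|\vt|^2\le\Lambda_1$. By \eqref{n1} and the continuity of $\eta$, we have
$|\vt_\one|=1$ a.e.\ and $|\int_0^1\vt_\one|=1$. So $\vt_\one$ is a.e.\ constant.
The equations are invariant under $\vt\mapsto-\vt$, so we may assume
$\vt_\one=1$. Define $g_i=\vt_{g_i}$, $w_i=\vt_{w_i}$ and $y(s)=\int_s^1g$. Then
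\eqref{n2} gives $\vt_s=s$, $\vt_{\lambda_i}=\lambda_i$ and $\vt_{y_i}=y_i$. By
induction on the degree, the first part of \eqref{n3} gives
$\vt_\mu=\mu(s,\lambda,y,g,w)$. The second part is then \eqref{compact}, and so
$\lambda\in E$.

Each equation in \eqref{n1}--\eqref{n4} has the form
\[
|\vt|_S^2+|\eta|_U^2=c^0(s)+\sum_{i=1}^\nu\lambda_ic^i .
\]
Here $S$ and $U$ are rational symmetric matrices, and $\eta_\circ$ does not
occur. The polynomial $c^0$ has integer coefficients and degree at most two, and
is nonnegative on $[0,1]$. For $i\ge1$ we have $c^i\in\{0,1\}$. Keep \eqref{n4},
and add a large positive integer multiple of it to each of the other equations.
The resulting system is equivalent and has the same form, now with $S>0$ and
$U\ge0$ in every equation. It is a system \eqref{quad}, and it is solvable
exactly when $\lambda\in E$.

\step6 It remains to read off the pencils.

Apply Proposition \ref{prop} to the system of Step 5. In \eqref{weights}, $R$
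and $M$ have degree at most three and do not involve $\lambda$. The weight $G_2$
is affine in $\lambda$, and its coefficients are positive semidefinite
polynomials of degree at most six. Multiplying all weights by a common
denominator does not change the equilibria. We obtain an integral convex pencil
with solvability set $E$. It has $R(t,t)=0$, and every equilibrium satisfies
$|\Th|^2=(r+1)|\vt|^2\le(r+1)\Lambda_1$. This proves (i).

For (ii), let $(O_i,\sigma_i)_{i\in\N}$ be a computable list of \emph{all} the
pairs allowed in \eqref{analytic} when $\nu=1$. For $J\subseteq\N$, put
$\mu_J=\sum_{i\in J}2\cdot3^{-i}$. From $i$ one can compute a finite union $V_i$
of rational open intervals such that $\mu_J\in V_i$ exactly when $i\in J$. Take
all pairs $(O_i\times V,\sigma_i)$, where $V$ is one of the intervals of $V_i$.
They define an effectively analytic set $\mathcal U\subseteq[0,1]^2$. The section
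$\{\lambda:(\lambda,\mu_J)\in\mathcal U\}$ is the set \eqref{analytic} defined by
the pairs with $i\in J$. So every analytic $E\subseteq[0,1]$ is such a section.

By (i), $\mathcal U$ is the solvability set of one integral convex pencil with
$\nu=2$. Fixing its second parameter at $\mu_J$ gives a convex pencil with
solvability set $E$. Only the term $G_2^0+\mu_JG_2^2$ depends on $E$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(i) In the pencil for $\mathcal U$, set both parameters equal to $\lambda$. This
gives an integral convex pencil with solvability set
$E=\{\lambda:(\lambda,\lambda)\in\mathcal U\}$. If $E$ were Borel, then
$[0,1]\setminus E$ would be the section of $\mathcal U$ at some $\mu$, which is
contradictory at $\lambda=\mu$.

In this pencil $K=0$, so \eqref{gere} gives $\Th=\theta_0$. Hence $\theta_0$ is
admissible exactly when $\Delta(\bd_\lambda,\theta_0)=0$. Suppose that Borel maps
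$\theta^{(j)}$ supplied an admissible parameter at each point of $E$. Then
$E=\bigcup_j\{\lambda:\Delta(\bd_\lambda,\theta^{(j)}(\lambda))=0\}$ would be
Borel, by Lemma \ref{lem-lip}.

(ii) There is a $\Sigma^1_1$ set $J\subset\N$ to which every $\Sigma^1_1$ subset
of $\N$ is computably many-one reducible, and no such complete set is
arithmetical \cite[Chapter 16]{Ro}. The set $E=\{1/j:j\in J\}$ is effectively
analytic, by the closure properties of $\Sigma^1_1$ \cite[Chapter 3]{Mo}. As a
set of rationals it is $\Sigma^1_1$-complete. Take a pencil for $E$ from Theorem
\ref{th1}(i).

Consider the following property of a rational $\lambda\in[0,1]$: some program
outputs rational step functions $\Th_1,\Th_2,\dots$ which form a Cauchy sequence
in $L^2$ and satisfy $\Delta(\bd_\lambda,\Th_j)\to0$. By Lemma \ref{lem-lip},
this says that a computable sequence converges to an equilibrium, and so it
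implies $\lambda\in E$. By the computability shown in Step 1, the property is
arithmetical. Since $E$ is not, the property fails at some $\lambda\in E$.
\end{proof}

\section{Proof of Theorem \ref{th2}}\label{sec2}

For the system \eqref{scalar} we have $Y=X$ and $Z=2X+u$, and It\^o's formula gives
\[
\E_t\Big[\int_t^2(4X^2+u^2+Z^2)ds-2X(2)^2\Big]=-2x^2 .
\]
So the cost does not depend on the control when $(Q,R,N,G_1)=(4,1,1,-2)$. We
perturb these weights for initial times $t<1$.

\begin{proof}[Proof of Theorem \ref{th2}]
The argument has four steps.

\step1 We first choose the weights.

Take $\varphi_j\in C^\infty([0,2])$, $j\in\N$, equal to $-1$ on $[0,1]$, whose
restrictions are dense in $L^2(1,2)$. Every tail of this sequence is then dense
as well. Take a smooth $\chi:[0,2]\to[0,1]$ with $\chi=0$ on $[0,1/2]$ and
$\chi=1$ on $[1,2]$. Put
\[
\Psi_j=\chi\cdot\big(\varphi_j^2+2\varphi_j,\ 1+\varphi_j/2,\ -\varphi_j/2\big).
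\]
The reason for this choice is the identity
\begin{equation}\label{square}
(\varphi^2+2\varphi)+(1+\varphi/2)x^2-(\varphi/2)(2+x)^2=(x-\varphi)^2 .
\end{equation}

Let $t_j=2^{-j-1}$. Choose nonnegative $b_j\in C_c^\infty(0,1/2)$ with disjoint
supports and $b_j(t_j)>0$. Scale them so that $b_j(t)$ and $b_j(t)\Psi_j(s)$ both
have $C^j$ norm at most $2^{-j-1}$. Define
\[
(Q,R,N)(s,t)=(4,1,1)+\sum_{j}b_j(t)\Psi_j(s).
\]
These functions are smooth and at least $1/2$, and $R(t,t)=N(t,t)=1$.

Let $b_0\in C^\infty([0,2])$ be nonnegative, with zero set exactly
$\{0\}\cup\{t_j:j\in\N\}\cup[1,2]$. For $r=(r_j)\in[0,1]^\N$, put
\[
G^r(t)=-2+b_0(t)-\sum_{j\ge1}r_jb_j(t).
\]
The map $r\mapsto G^r$ is continuous from $[0,1]^\N$ to $C^\infty([0,2])$.

\step2 We compute $\cE(G^r)$.

In \eqref{scalar}, $B=-1$, $C=2$, $D=\widehat B=H=1$, and the other coefficients
vanish. For every $\Th\in L^2(0,2)$, the first equation of \eqref{lin} gives
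$P_2\equiv1$. Hence $\widehat B+P_2B=0$, and
\begin{equation}\label{KL}
K(t)=L(t)=2+P(t;t).
\end{equation}
Set $a(x)=(x+1)^2+3$. Then $2A_\Th+C_\Th^2=a(\Th)$ and
$4+\Th^2+C_\Th^2=2a(\Th)$. Put
\[
\rho_\Th(s)=\exp\Big(-\int_s^2a(\Th(\tau))\,d\tau\Big),\qquad\text{so that}\quad
\rho_\Th'=a(\Th)\rho_\Th .
\]
Integrating the second equation of \eqref{lin} and using \eqref{square}, we find
\begin{align*}
\rho_\Th(t)P(t;t)&=G^r(t)+\int_t^2\rho_\Th\big(Q(s,t)+R(s,t)\Th^2+N(s,t)(2+\Th)^2\big)ds\\
&=G^r(t)+2\big(1-\rho_\Th(t)\big)
+\sum_{j\ge1}b_j(t)\int_0^2\chi\rho_\Th(\Th-\varphi_j)^2ds .
\end{align*}
The last integral may start at $0$ because $\chi$ vanishes on $[0,t]$ whenever
$b_j(t)\ne0$. Consequently,
\begin{equation}\label{Kformula}
\rho_\Th(t)K(t)=b_0(t)+\sum_{j\ge1}b_j(t)
\Big(\int_0^2\chi\rho_\Th(\Th-\varphi_j)^2ds-r_j\Big).
\end{equation}

Thus $K=0$ on $[1,2]$ for every $\Th$. As $K$ is continuous, evaluation at the
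points $t_j$ shows that $K\ge0$ a.e.\ exactly when all the brackets in
\eqref{Kformula} are nonnegative. In that case $K>0$ a.e.\ on $(0,1)$. By
\eqref{KL}, the equation $K\Th+L=0$ then says that $\Th=-1$ a.e.\ on $(0,1)$.

Recall that $\varphi_j=-1$ on $[0,1]$, and define
\[
d_j(\Th)=\int_1^2\rho_\Th(\Th-\varphi_j)^2ds ,
\]
which depends only on $\Th|_{(1,2)}$. We have proved that
\begin{equation}\label{Er}
\cE(G^r)=\big\{\Th:\ \Th=-1\text{ a.e. on }(0,1),\ \ d_j(\Th)\ge r_j\text{ for all }j\big\}.
\end{equation}

\step3 Let $F_1\supseteq F_2\supseteq\cdots$ be closed subsets of $L^2(1,2)$, and put
\begin{equation}\label{rj}
r_j=\min\big\{1,\ \inf_{\Th\in F_j}d_j(\Th)\big\},\qquad\inf\emptyset=\infty .
\end{equation}
We show that
\begin{equation}\label{cut}
\{\Th\in L^2(1,2):\ d_j(\Th)\ge r_j\text{ for all }j\}=\bigcap_jF_j .
\end{equation}

The right side is clearly contained in the left. Let $\Th$ belong to the left
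side. Restrict $j$ to a subsequence along which $\varphi_j\to\Th$ in $L^2(1,2)$.
Since $\rho_\Th\le1$, we have $r_j\le d_j(\Th)\to0$. So for large $j$ there are
$\Th_j\in F_j$ with $d_j(\Th_j)\to0$.

Write $\rho_j=\rho_{\Th_j}$. The inequality
$a(x)\le2a(\varphi)+2(x-\varphi)^2$ gives
\[
\rho_j'\le2a(\varphi_j)\rho_j+2\rho_j(\Th_j-\varphi_j)^2\quad\text{on }(1,2).
\]
By Gronwall's inequality,
\[
1=\rho_j(2)\le\big(\rho_j(1)+2d_j(\Th_j)\big)\exp\Big(2\int_1^2a(\varphi_j)\,ds\Big).
\]
The exponential is bounded along the subsequence, so $\liminf\rho_j(1)>0$.
Because $\rho_j$ is increasing,
\[
\|\Th_j-\varphi_j\|^2_{L^2(1,2)}\le d_j(\Th_j)/\rho_j(1)\to0 .
\]
Hence $\Th_j\to\Th$. The sets $F_j$ are closed and decreasing, so $\Th$ lies in
all of them. This proves \eqref{cut}.

Taking $F_j=F$ and using \eqref{Er}, we obtain the formula for $\cE(G)$ in (i).
Along any equilibrium, $K>0$ a.e.\ on $(0,1)$ and $K=0$ on $[1,2]$. So the first
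relation in \eqref{gere} says that $\Th=-1$ on $(0,1)$ and $\Th=\theta_0$ on
$(1,2)$. This gives the statement about admissible parameters.

\step4 Finally, we prove (ii).

By Lemma \ref{lem-lip}, $\{G:\cE(G)\ne\emptyset\}$ is the projection of a closed
subset of the Polish space $C^\infty([0,2])\times L^2(0,2)$. It is therefore
analytic.

A \emph{tree} is a set of finite sequences in $\N$ that is closed under taking
initial segments. Identified with their indicator functions, the trees form a
compact metric space. The trees with an infinite branch form a complete analytic
set, which is not Borel \cite[Theorem 27.1]{Ke}. It suffices to reduce this set
continuously to ours.

Take an orthonormal family $(e_{i,l})_{i,l\in\N}$ in $L^2(1,2)$. For
$\alpha\in\N^\N$, put $\iota(\alpha)=\sum_i2^{-i}e_{i,\alpha_i}$. Then
\[
\|\iota(\alpha)-\iota(\alpha')\|^2=2\sum_{i:\,\alpha_i\ne\alpha_i'}4^{-i}.
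\]
So $\iota$ is a homeomorphism of $\N^\N$ onto a closed set which does not contain
$0$. Enumerate all finite sequences as $\sigma_1,\sigma_2,\dots$. For a tree
$\cT$, let
\[
F_j(\cT)=\iota\big(\{\alpha:\ \sigma_i\in\cT\text{ whenever }i\le j
\text{ and }\sigma_i\prec\alpha\}\big).
\]
These sets are closed and decreasing. Their intersection is the image under
$\iota$ of the set of infinite branches of $\cT$.

Define $r(\cT)$ by \eqref{rj}. Its $j$th entry depends only on which of
$\sigma_1,\dots,\sigma_j$ belong to $\cT$. Hence $\cT\mapsto G^{r(\cT)}$ is
continuous. By \eqref{Er} and \eqref{cut}, $\cE(G^{r(\cT)})\ne\emptyset$ exactly
when $\cT$ has an infinite branch. This is the required reduction.

If we use $F_j(\cT)\cup\{0\}$ instead, there is exactly one equilibrium if and
only if $\cT$ has no infinite branch. So the set of $G$ with exactly one
equilibrium is not Borel.
\end{proof}

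\section{Proof of Theorem \ref{th3}}\label{sec3}

The only term of \eqref{lin} that is not affine in $\Th$ is $\Th^\top K(s,t)\Th$,
while \eqref{char} controls $K(s,s)\Th$. Each of the conditions (a)--(c) lets us
estimate the first quantity by the second.

\begin{proof}[Proof of Theorem \ref{th3}]
Let $\bd\in\cD_0$. Suppose that $\Th_j\rightharpoonup\Th$ weakly in $L^2$ and
$\e_j:=\Delta(\bd,\Th_j)\to0$. The first three steps show that $\Th$ is an
equilibrium.

Write $P^j,P_2^j,K^j,L^j$ for the functions determined by $\Th_j$, and put
\[
\mathcal G_j(s)=K^j(s)\Th_j(s)+L^j(s),\qquad\text{so that }\ \|\mathcal G_j\|\le\e_j .
\]
By Lemma \ref{lem-lip}, $P^j,P_2^j,K^j,L^j$ are uniformly bounded. Below, $\cC$
denotes constants independent of $j,s,t$.

\step1 We compare $K^j(s,t)$ with $K^j(s)$. For $t\le s$,
\begin{equation}\label{dom}
0\le K^j(s,t)+\e_jI\le\cC\big(K^j(s)+\e_jI\big).
\end{equation}
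In case (a), $K^j(s,t)=K^j(s)\ge-\e_jI$, and there is nothing more to prove. For
the other cases, let $\Phi_j$ be the fundamental matrix of the closed-loop
forward equation. By It\^o's formula,
\begin{align*}
P^j(s;t)=\E\Big[&\Phi_j(T,s)^\top G_1(t)\Phi_j(T,s)
+\int_s^T\Phi_j(\tau,s)^\top\Big(Q(\tau,t)+\Th_j^\top R(\tau,t)\Th_j\\
&+(P_2^j)^\top M(\tau,t)P_2^j+(P_2^jC_{\Th_j})^\top N(\tau,t)P_2^jC_{\Th_j}\Big)
\Phi_j(\tau,s)\,d\tau\Big].
\end{align*}
In case (b) this gives $0\le P^j(s;t)\le P^j(s;s)$, and hence
$0\le K^j(s,t)\le K^j(s)$. In case (c) it gives $K^j(s,t)\ge0$ and
$K^j(s)\ge R(s,s)\ge\delta I$ for some $\delta>0$; moreover $K^j(s,t)$ is
bounded. So \eqref{dom} holds in every case. It follows that, for each
$V\in\R^{k\times n}$,
\begin{equation}\label{key}
|V^\top K^j(s,t)V|\le\cC|V|\big(|K^j(s)V|+\e_j|V|\big).
\end{equation}

\step2 We extract a uniformly convergent subsequence.

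The derivatives of $P_2^j$ are bounded in $L^2$, and the equation for $P^j_2$ is
affine in $\Th_j$. By the Arzel\`a--Ascoli theorem and uniqueness, $P_2^j$
converges uniformly to the function $P_2$ determined by $\Th$.

The second equation of \eqref{lin} can be written as
\begin{equation}\label{split}
-\partial_sP^j=\Xi^j+(S^j)^\top\Th_j+\Th_j^\top S^j+\Th_j^\top K^j(s,t)\Th_j .
\end{equation}
Here $\Xi^j$ and $S^j$ are polynomials in $P^j(s;t)$, $P_2^j(s)$ and the data. By
\eqref{key},
\[
|\partial_sP^j(s;t)|\le\cC\big(1+|\Th_j|\big)
+\cC\big(|\Th_j||\mathcal G_j|+\e_j|\Th_j|^2\big).
\]
The right side does not depend on $t$. Its first part is bounded in $L^2$ and its
second part tends to zero in $L^1$, so it is uniformly integrable. Together with
the Lipschitz bound in $t$ from Lemma \ref{lem-lip}, this makes the $P^j$
equicontinuous on $\{0\le t\le s\le T\}$.

Pass to a subsequence with $P^j\to\bar P$ uniformly. Then $K^j\to\bar K$ and
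$L^j\to\bar L$ uniformly, where $\bar K$ and $\bar L$ are formed from $\bar P$
and $P_2$. In the limit,
\begin{equation}\label{limit}
\bar K(s)\ge0,\qquad\bar K(s)\Th(s)+\bar L(s)=0\quad\text{a.e.}
\end{equation}

\step3 We identify $\bar P$.

Put $V_j=\Th_j-\Th$. By \eqref{limit},
\[
K^j(s)V_j=\mathcal G_j-\big(K^j(s)\Th+L^j\big)\to0\quad\text{strongly in }L^2 .
\]
So \eqref{key} gives $\int_t^T|V_j^\top K^j(s,t)V_j|\,ds\to0$ for every $t$.
Substitute $\Th_j=\Th+V_j$ into the integrated form of \eqref{split}. The term
quadratic in $V_j$ tends to zero by what we have just shown. The terms linear in
$V_j$ tend to zero by weak convergence. Thus $\bar P$ solves the second equation
of \eqref{lin} for $\Th$, and by uniqueness it is the function $P$ determined by
$\Th$. Now \eqref{limit} is \eqref{char}, so $\Th$ is an equilibrium.

\step4 We deduce the statements of the theorem.

The case $\e_j=0$ shows that the set of equilibria is weakly sequentially closed.
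If \eqref{crit} holds, a minimizing sequence has a weakly convergent subsequence,
and its limit is an equilibrium. Conversely, any equilibrium gives \eqref{crit}.
By Lemma \ref{lem-lip}, the function
$\bd\mapsto\inf_{\|\Th\|\le\Lambda}\Delta(\bd,\Th)$ is continuous for each
$\Lambda$. So \eqref{crit} defines a countable union of closed sets.
\end{proof}

\end{document}
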